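# The Asymptotically Sharp Restricted p-Isometry Threshold for Perturbed Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of real low-rank matrices from fully perturbed measurements by global Schatten $q$-minimization under the restricted $p$-isometry property (p-RIP), for $0<p,q\le1$. For $t\ge1$ we give an explicit number $\kappa_{p,q}(t)$ with the following property. If $0<\varepsilon\le1/2$ and the perturbed operator has upper and lower p-RIP constants of order $k\ge tr+10^5\varepsilon^{-2}$ with ratio at most $(1-\varepsilon)\kappa_{p,q}(t)$, then rank-$r$ recovery is stable and robust. At orders $k\le tr-1$, no bound larger than $\kappa_{p,q}(t)$ suffices. This determines the optimal threshold at order $\lceil tr\rceil$ in the limit $r\to\infty$, for every $t>1$. For $p=q=1$ and $t\ge4/3$ the limit is $\sqrt t+\sqrt{t-1}$, compared with the known sufficient bound $\sqrt t$. A second theorem has no additive constant and strictly improves the standard p-RIP condition at every order $k\ge r+2$, provided $q\le p$ and $q<1$.

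**Keywords:** Low-Rank Matrix Recovery, Schatten Quasi-Norm, Restricted p-Isometry Property, Sharp Threshold, Stein's Method

## 1. Introduction

Low-rank matrix recovery arises in quantum tomography, system identification and imaging [2]. The task is to find a matrix $X\in\mathbb R^{m_1\times m_2}$ of exactly or approximately low rank from the measurements
$$\mathcal A(X)=\big(\langle B^{(1)},X\rangle,\dots,\langle B^{(M)},X\rangle\big)^T,\qquad \langle B,X\rangle=\operatorname{tr}(B^TX).$$

In the fully perturbed model of Herman and Strohmer [3], one knows only noisy data $\hat b=\mathcal A(X)+y$ and a perturbed operator $\hat{\mathcal A}=\mathcal A+\Phi$. Given a bound $\eta$ on the total noise $\|\Phi(X)-y\|_2$, one solves
$$\min_W\|W\|_q^q\quad\text{s.t.}\quad\|\hat{\mathcal A}(W)-\hat b\|_2\le\eta. \tag{1}$$
Here $0<q\le1$ and $\|W\|_q^q=\sum_i\sigma_i(W)^q$. The case $q=1$ is nuclear norm minimization.

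**Definition 1.1** (p-RIP). Let $0<p\le1$. Denote by $L_k$ and $U_k$ the best constants such that
$$L_k\|W\|_F^p\le\|\mathcal A(W)\|_p^p\le U_k\|W\|_F^p\qquad\text{whenever }\operatorname{rank}W\le k.$$
The constants of $\hat{\mathcal A}$ are written $\hat L_k$ and $\hat U_k$. A bound on a ratio of these constants always includes the requirement that the denominator is positive.

If the usual symmetric constant satisfies $\delta_k<1$, then $U_k/L_k\le(1+\delta_k)/(1-\delta_k)$.

Chartrand and Staneva [4] introduced the p-RIP for vectors, and Zhang, Huang and Zhang [5] carried it over to matrices. Sun, Wang and Zhu [1, Theorem 2.1] treated the perturbed problem (1) with $q=p$. When $\Phi=0$, their condition reads
$$\frac{1+\delta_j}{1-\delta_{j+2r}}<\Big(\frac j{2r}\Big)^{1-p/2},\qquad j>2r. \tag{2}$$

The best published conditions known to us have the form
$$U_j/L_{j+r}<(j/r)^{p(1/q-1/2)},\qquad j>r,\quad q\le p. \tag{3}$$
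For these, see Yue and So [6, Theorem 5(b)], with $q=p$ and symmetric constants, and Li and Chen [7, Theorem 2.6], with $U_{j+r}$ in place of $U_j$. For $p=q=1$, Cai and Zhang [8, Theorem 2.1] proved that $U_{tr}/L_{tr}<\sqrt t$ suffices for integers $t\ge2$.

For the ordinary RIP, which measures $\mathcal A(W)$ in $\ell_2$, sharp bounds were found in [9] [10] for $q=1$ and in [11] for $\ell_q$-minimization at order twice the sparsity. Those proofs rest on quadratic identities that are unavailable in $\ell_p$.

We show that for matrices such identities can be replaced by a probabilistic argument. We approximate the tail of the recovery error by a random low-rank matrix for which *every* linear functional is nearly Gaussian. Reflecting this matrix about its mean then barely changes the $p$-th moment of any measurement. This yields the optimal p-RIP threshold for large ranks. It also covers $q>p$, so a p-RIP with $p<1$ can certify the convex program.

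Several ingredients have antecedents:

- The reflection is modeled on the quadratic identity of Cai and Zhang [9].
- The counterexample adapts the projection examples of Davies and Gribonval [12] and of [9].
- Unbiased low-rank approximations that keep large singular values and sample small ones are known; see [13]. We need near-Gaussian behavior in addition.
- Our normal approximation follows Meckes's treatment of Laplace eigenfunctions [14].
- Lemma 3.6 quantifies a principle from Kalton's work, that operators from the Schatten $p$-class into $L_p$ are controlled by the trace norm; compare [15].

## 2. Symbols and Main Results

We write $X_r$ for a best rank-$r$ approximation of $X$, obtained by truncating its singular value decomposition, and $X_r^c=X-X_r$. For $t\ge1$ put
$$\lambda_q(t)=\max_{u\ge1}\frac{u^q+1-t}{u^2+u^q},\qquad \kappa_{p,q}(t)=\lambda_q(t)^{-p/2}. \tag{4}$$
The maximum is attained, $0<\lambda_q(t)\le1/2$, and $\lambda_q$ is continuous. Differentiation gives
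$$\kappa_{p,1}(t)=\big(\sqrt t+\sqrt{t-1}\big)^p\qquad(t\ge4/3).$$

For $t>1$, the function $(u^q+1-t)/u^2$ on $u>0$ is largest at $u^q=(t-1)/(1-q/2)$. Hence
$$\kappa_{p,q}(t)\ge c_q^{\,p/q}(t-1)^{p(1/q-1/2)},\qquad c_q=(q/2)^{-q/2}(1-q/2)^{-(1-q/2)}>1. \tag{5}$$
Inserting the same $u$ in (4) shows that the two sides of (5) are asymptotically equal as $t\to\infty$. For example, $c_1=2$ and $c_{1/2}\approx1.755$.

Throughout, $0<p,q\le1$ and $r$ is a positive integer.

**Theorem 2.1.** Let $t\ge1$ and $0<\varepsilon\le1/2$. Suppose that for some integer $k\ge tr+10^5\varepsilon^{-2}$,
$$\hat U_k/\hat L_k\le(1-\varepsilon)\,\kappa_{p,q}(t). \tag{6}$$
Then, for every $X$ with $\|\hat{\mathcal A}(X)-\hat b\|_2\le\eta$, every global minimizer $X^*$ of (1) satisfies
$$\|X-X^*\|_q^q\le3r^{1-q/2}(C\eta)^q+2D\|X_r^c\|_q^q, \tag{7}$$
$$\|X-X^*\|_F\le C\eta+\sqrt2\,D^{1/q}\,r^{1/2-1/q}\|X_r^c\|_q, \tag{8}$$
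where
$$C=2M^{1/p-1/2}\Big(\frac8{\varepsilon\hat L_k}\Big)^{1/p},\qquad D=\frac8{q\varepsilon}.$$

**Theorem 2.2.** Let $t\ge1$, $1\le k\le tr-1$ and $\gamma>\kappa_{p,q}(t)$. For all sufficiently large $m_1,m_2$ there are an operator $\mathcal A$ with $U_k/L_k<\gamma$ and a matrix $X$ of rank $r$ that does not solve (1) with $\Phi=0$, $\hat b=\mathcal A(X)$ and $\eta=0$.

To combine the two theorems, let $\kappa^*(r,k)$ be the supremum of all $\gamma$ for which $U_k/L_k<\gamma$ guarantees exact noiseless recovery of every matrix of rank at most $r$, in all dimensions. For $k\ge r+10^5\varepsilon^{-2}$ we obtain
$$(1-\varepsilon)\,\kappa_{p,q}\Big(\frac{k-10^5\varepsilon^{-2}}r\Big)\le\kappa^*(r,k)\le\kappa_{p,q}\Big(\frac{k+1}r\Big).$$
Consequently,
$$\lim_{r\to\infty}\kappa^*(r,\lceil tr\rceil)=\kappa_{p,q}(t)\qquad(t>1), \tag{9}$$
$$\kappa^*(r,k)\sim c_q^{\,p/q}(k/r)^{p(1/q-1/2)}\qquad(r\text{ fixed},\ k\to\infty). \tag{10}$$

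The constant $10^5$ has not been optimized, and Theorem 2.1 is informative only for large orders. The next result applies to small orders as well. Let $\mathcal H(q)=-q\log q-(1-q)\log(1-q)$, with $\mathcal H(1)=0$, and set
$$b_p=\Gamma(1+p)\Big(1-\frac{p(1-p)}e\Big),\qquad d_{p,q}=b_p\exp\Big(\frac{p\,\mathcal H(q)}{2q}\Big).$$

**Theorem 2.3.** Let $j\ge2$ be an integer, $k=j+r$ and $0<\varepsilon\le1/2$. The conclusions (7) and (8) also hold under the condition
$$\hat U_j/\hat L_k\le(1-\varepsilon)\,d_{p,q}\,(j/r)^{p(1/q-1/2)}. \tag{11}$$
Moreover, $d_{1,1}=1$, and $d_{p,q}>1$ whenever $q\le p$ and $q<1$.

Since $\varepsilon$ may be arbitrarily small, this improves (2) for all of its parameters. It improves (3) except when $p=q=1$. For example, $d_{1/2,1/2}\approx1.138$.

**Remark 2.4** (Size of the perturbation). Suppose that $\|\Phi(W)\|_p\le\epsilon_{\mathcal A}U_k^{1/p}\|W\|_F$ whenever $\operatorname{rank}W\le k$. Subadditivity of $\|\cdot\|_p^p$ gives
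$$\hat U_k\le(1+\delta_k)(1+\epsilon_{\mathcal A}^p),\qquad \hat L_k\ge1-\delta_k-\epsilon_{\mathcal A}^p(1+\delta_k).$$
These bounds turn (6) and (11) into conditions on $\delta_k$ and $\epsilon_{\mathcal A}$.

The estimate $\hat\delta_k\le(1+\delta_k)(1+\epsilon_{\mathcal A})^p-1$ in [1, Lemma 3.4] fails for $p<1$, as one sees by taking $\Phi=-\mathcal A$ and $\delta_k$ small. Our comparison with [1] therefore concerns condition (2) for the operator that appears in (1), which is what the proof in [1] uses.

**Remark 2.5** (The vector analogue is false). Let $q=p$ and $c=(n+1)^{-1/p}$. Define $A:\mathbb R^{n+1}\to\mathbb R^n$ by $(Ax)_i=x_i+cx_0$. The vector $(0,c,\dots,c)$ has the same image as $(1,0,\dots,0)$ and a smaller $\ell_p$ quasi-norm, so recovery of $1$-sparse vectors fails.

As $n\to\infty$, we have $\|Ax\|_p^p-\|x\|_p^p\to0$ uniformly over $k$-sparse unit vectors. The p-RIP ratio of $A$ thus tends to $k^{1-p/2}$, whereas the matrix threshold in (10) is asymptotic to $c_pk^{1-p/2}$. Hence Theorem 2.1 cannot be obtained by transferring a vector theorem as in [6].

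## 3. Proofs of the Main Results

We first establish six lemmas and then prove the theorems. Put $s=1-\varepsilon/4$, so that
$$s\ge7/8,\qquad(1-\varepsilon)s^{-p}\le1-3\varepsilon/4. \tag{12}$$
Define the cone
$$\mathcal C=\{Z:\ s\,r^{1/2-1/q}\|Z_r^c\|_q\le\|Z_r\|_F\}.$$
The singular values of $Z$ are denoted $z_1\ge z_2\ge\cdots$, continued by zeros, and $z_0=\infty$.

Since $\|Z_r^c\|_F^2\le(\|Z_r\|_F/\sqrt r)^{2-q}\|Z_r^c\|_q^q$, every $Z$ satisfies
$$\|Z\|_F\le\sqrt2\max\{\|Z_r\|_F,\ r^{1/2-1/q}\|Z_r^c\|_q\}. \tag{13}$$

**Lemma 3.1.** The bounds (7) and (8) hold if
$$\|\hat{\mathcal A}(Z)\|_p^p\ge\frac{\varepsilon\hat L_k}8\|Z\|_F^p\qquad\text{for all }Z\in\mathcal C. \tag{14}$$

*Proof.* Let $Z=X-X^*$. Hölder's inequality gives $\|\hat{\mathcal A}(Z)\|_p\le2M^{1/p-1/2}\eta$ and $\|Z_r\|_q^q\le r^{1-q/2}\|Z_r\|_F^q$.

If $Z\in\mathcal C$, then (14) gives $\|Z\|_F\le C\eta$. Also $\|Z\|_q^q\le(1+s^{-q})r^{1-q/2}\|Z\|_F^q$, and both bounds follow.

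Now let $Z\notin\mathcal C$, so that $\|Z_r\|_q^q\le s^q\|Z_r^c\|_q^q$. The concave Mirsky inequality ([6, Theorem 1], [16]) states that
$$\sum_i|\sigma_i(X)^q-\sigma_i(Z)^q|\le\|X-Z\|_q^q.$$
The right side is at most $\|X\|_q^q$, by the minimality of $X^*$. Splitting the sum at $i=r$ yields
$$\|Z_r^c\|_q^q\le\|Z_r\|_q^q+2\|X_r^c\|_q^q.$$
Since $1-s^q\ge q\varepsilon/4$, we get $\|Z_r^c\|_q^q\le D\|X_r^c\|_q^q$. This gives (7), and together with (13) it gives (8). ∎

The next lemma concerns linear functionals of a random projection.

**Lemma 3.2.** Let $\ell\ge13$ and $n\ge2\ell$ be integers. Let $P$ be a uniformly distributed orthogonal projection of rank $\ell$ on $\mathbb R^n$. For a symmetric matrix $B$ of trace zero, put
$$f=\operatorname{tr}(BP),\qquad G=\frac1n\|PB-BP\|_F^2,\qquad v=\frac{\ell(n-\ell)}{n(n-1)(n+2)}.$$
Then $\mathbb E[f\varphi(f)]=\mathbb E[G\varphi'(f)]$ for all $\varphi\in C^1(\mathbb R)$. Moreover,
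$$\mathbb EG=\mathbb Ef^2=2v\|B\|_F^2,\qquad\operatorname{Var}G\le\frac{36}\ell(\mathbb EG)^2.$$

*Proof.* Write $P=OP_0O^T$, with $P_0$ fixed and $O$ Haar distributed on $SO(n)$, and let $Q=I-P$. For $a<b$ put $E_{ab}=e_ae_b^T-e_be_a^T$. Let $\partial_{ab}$ denote differentiation along $O\mapsto e^{xE_{ab}}O$ at $x=0$. Then $\partial_{ab}P$ is the commutator $[E_{ab},P]$. For symmetric $S$,
$$\sum_{a<b}\big(\operatorname{tr}(S[E_{ab},P])\big)^2=2\|[P,S]\|_F^2=4\|PSQ\|_F^2. \tag{15}$$

Direct summation gives $\sum_{a<b}E_{ab}^2=-(n-1)I$ and $\sum_{a<b}E_{ab}PE_{ab}=P-\ell I$. Hence $\sum_{a<b}\partial_{ab}^2f=-2nf$. By (15), $\sum_{a<b}(\partial_{ab}f)^2=2nG$. Integration by parts with respect to Haar measure now proves the first identity. Taking $\varphi(x)=x$ gives $\mathbb EG=\mathbb Ef^2$.

The form $B\mapsto\mathbb Ef^2$ on traceless symmetric matrices is invariant under orthogonal conjugation, so it is a multiple of $\|B\|_F^2$. Its sum over an orthonormal basis of this space is $\mathbb E\|P-(\ell/n)I\|_F^2=\ell(n-\ell)/n$. The space has dimension $(n-1)(n+2)/2$, so the multiple is $2v$.

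For the variance, note that
$$nG=2\|PBQ\|_F^2=2\operatorname{tr}(PB^2)-2\operatorname{tr}(PBPB).$$
Thus $\partial_{ab}(nG)=\operatorname{tr}(S[E_{ab},P])$ with $S=2B(Q-P)B$. We have
$$PSQ=2(PBQ)(QBQ)-2(PBP)(PBQ),$$
so $\|PSQ\|_F^2\le8\|B\|_F^2\|PBQ\|_F^2$. By (15),
$$\sum_{a<b}(\partial_{ab}G)^2\le16\|B\|_F^2\,G/n.$$

In the Hilbert–Schmidt metric, $SO(n)$ has Ricci curvature $(n-2)/4$. The Bakry–Émery criterion therefore gives the Poincaré inequality
$$\operatorname{Var}F\le\frac2{n-2}\sum_{a<b}\mathbb E(\partial_{ab}F)^2$$
for smooth $F$; see [17, Section 4.4 and Appendix F]. Consequently,
$$\operatorname{Var}G\le\frac{32\|B\|_F^2\,\mathbb EG}{n(n-2)}=\frac{16(n-1)(n+2)}{(n-2)\ell(n-\ell)}(\mathbb EG)^2\le\frac{36}\ell(\mathbb EG)^2.$$
The last step uses $n-\ell\ge n/2$ and $(n-1)(n+2)\le\frac98n(n-2)$, which holds for $n\ge26$. ∎

We now build the random low-rank approximation.

**Lemma 3.3.** Let $\ell\ge13$ be an integer. Let $\Theta$ be a diagonal matrix with entries $1/2\ge\theta_1\ge\theta_2\ge\cdots\ge0$ and trace $\mu$. There is a bounded random positive semidefinite matrix $Y$ with $\mathbb EY=\Theta$ and the following properties:

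1. $\operatorname{rank}Y\le\mu+\ell$.
2. $\mathbb E\|Y\|_F^2\le(1+1/\ell)(\mu+\ell/2)$ and $\operatorname{Var}(\operatorname{tr}Y)\le\mu/\ell$.
3. For every matrix $B$ and every real $m$,
$$\mathbb E|m-\langle B,Y-\Theta\rangle|^p\ge\Big(1-\frac{60}{\sqrt\ell}\Big)\,\mathbb E|m+\langle B,Y-\Theta\rangle|^p.$$

*Proof.* Split the diagonal into consecutive groups, closing a group as soon as its sum reaches $\ell$. A closed group has sum less than $\ell+1/2$ and at least $2\ell$ entries. If an unfinished group remains, append zeros until it has at least $2\ell$ entries.

Call the resulting diagonal blocks $\Theta_i$, with sizes $n_i$ and traces $\mu_i$. Let $Y$ be block diagonal with blocks
$$Y_i=\frac{n_i}\ell\,\Theta_i^{1/2}P_i\Theta_i^{1/2},$$
where the $P_i$ are independent uniform projections of rank $\ell$. The appended rows and columns vanish and are discarded. Clearly $\mathbb EY=\Theta$. There are at most $\mu/\ell+1$ blocks, which proves property 1.

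*Property 2.* Let $v_i$ be the number $v$ of Lemma 3.2 for $n=n_i$. By that lemma, the off-diagonal entries of $P_i$ have variance $v_i$, and the diagonal entries have variance at most $2v_i$. Also $(n_i/\ell)^2v_i\le1/\ell-1/n_i$. Therefore
$$\mathbb E\|Y_i\|_F^2\le\Big(\|\Theta_i\|_F^2-\frac{\mu_i^2}{n_i}\Big)+\frac{\mu_i^2+\|\Theta_i\|_F^2}\ell\le\Big(\ell+\frac12\Big)\omega_i+\Big(1+\frac1\ell\Big)\mu_i,$$
where $\omega_i$ is the difference between the largest and smallest diagonal entries of $\Theta_i$. The groups are consecutive, so $\sum_i\omega_i\le1/2$. Summing over $i$ gives the first bound.

Lemma 3.2 also gives $\operatorname{Var}(\operatorname{tr}Y_i)\le2\|\Theta_i\|_F^2/\ell\le\mu_i/\ell$. The second bound follows by independence.

*Property 3.* We can write $\xi=\langle B,Y-\Theta\rangle=\sum_i\operatorname{tr}(B_iP_i)$ with each $B_i$ symmetric and traceless. The claim is trivial if $\xi=0$ almost surely. Otherwise, rescale $B$ and $m$ so that $\mathbb E\xi^2=1$.

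Let $G$ be the sum of the variables $G_i$ supplied by Lemma 3.2. By independence,
$$\mathbb E[\xi\varphi(\xi)]=\mathbb E[G\varphi'(\xi)],\qquad\mathbb EG=1,\qquad\operatorname{Var}G\le\frac{36}\ell\sum_i(\mathbb EG_i)^2\le\frac{36}\ell.$$

Let $g$ be standard normal. For continuous $F$, consider the Stein equation
$$\varphi'(x)-x\varphi(x)=F(x)-\mathbb EF(g).$$
By [18, Lemma 2.4], it has a $C^1$ solution with $\|\varphi'\|_\infty\le2$ if $0\le F\le1$, and one with $\|\varphi'\|_\infty\le1$ if $F$ is $1$-Lipschitz. In either case,
$$|\mathbb EF(\xi)-\mathbb EF(g)|=|\mathbb E[(1-G)\varphi'(\xi)]|\le6\|\varphi'\|_\infty/\sqrt\ell.$$

The function $|m\pm x|^p$ is the sum of $\min\{|m\pm x|^p,1\}$ and the $1$-Lipschitz function $(|m\pm x|^p-1)_+$. Hence, for both signs,
$$\big|\mathbb E|m\pm\xi|^p-\mathbb E|m+g|^p\big|\le18/\sqrt\ell.$$
Finally,
$$\mathbb E|m+g|^p\ge\mathbb E|g|^p\ge\mathbb E\min\{|g|,1\}>0.6.$$
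Both expectations in property 3 thus differ from $\mathbb E|m+g|^p$ by a relative error of at most $30/\sqrt\ell$. The claim follows from $(1-x)/(1+x)\ge1-2x$ for $x\ge0$. ∎

The threshold (4) enters through the following inequality.

**Lemma 3.4.** Let $t\ge1$ and $\lambda=\lambda_q(t)/s^2$, so that $0<\lambda<2/3$. Let $Z\in\mathcal C$. Suppose that an integer $h\ge0$ and a number $\tau>0$ satisfy $z_h\ge\tau\ge z_{h+1}$, and put
$$\mu=\frac{1-\lambda}{2\tau}\sum_{i>h}z_i. \tag{16}$$
Then $\lambda\|Z_h\|_F^2/\tau^2\ge h+2\mu-tr$.

*Proof.* By scaling, take $\tau=1$. Define
$$\psi(x)=\begin{cases}-(1-\lambda)x,&0\le x\le1,\\ \lambda x^2-1,&x\ge1.\end{cases}$$
Then $\sum_i\psi(z_i)=\lambda\|Z_h\|_F^2-h-2\mu$. The function $w\mapsto\psi(\sqrt w)$ is convex, and $\psi(x)\ge-(1-\lambda)x^q$ for all $x\ge0$.

Put $y=\|Z_r\|_F/\sqrt r$. Since $Z\in\mathcal C$, we have $\sum_{i>r}z_i^q\le r(y/s)^q$. Applying Jensen's inequality to the first $r$ terms gives
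$$\sum_i\psi(z_i)\ge r\big[\psi(y)-(1-\lambda)(y/s)^q\big].$$
The bracket decreases on $0\le y\le1$, so it suffices to bound it for $y\ge1$. With $u=y/s\ge1$, it equals
$$\lambda s^2u^2+\lambda u^q-u^q-1\ge\lambda_q(t)(u^2+u^q)-u^q-1\ge-t.\qquad∎$$

The last two lemmas are used for Theorem 2.3.

**Lemma 3.5.** If a real random variable $\xi$ has a log-concave density, then $\mathbb E|\xi|^p\ge b_p|\mathbb E\xi|^p$.

*Proof.* We may assume $\mathbb E\xi=1$. The function $S(u)=\mathbb P(\xi>u)$ is log-concave. Put $a=S(0)>0$, $w=1-a$ and $A=\int_0^\infty S(u)\,du\ge1$.

For the positive part we use the classical comparison with an exponential law [19]. The functions $S(u)$ and $ae^{-au/A}$ agree at $0$ and have the same integral over $[0,\infty)$. By log-concavity, their difference is first nonnegative and then nonpositive. Integrating against the nonincreasing weight $pu^{p-1}$ gives
$$\mathbb E\xi_+^p\ge\Gamma(1+p)\,a^{1-p}A^p\ge\Gamma(1+p)\,a^{1-p}.$$

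If $w=0$ we are done. Otherwise, a supporting line of $\log S$ at $0$ gives $S(u)\le ae^{-cu}$ for all real $u$, with $c>0$. Since $1\le A\le a/c$, we have $c\le a$. For $0\le u\le w/a$, convexity and $ae^w\le1$ yield
$$S(-u)\le ae^{au}\le a+au.$$
Hence
$$\mathbb E\xi_-^p\ge\int_0^{w/a}pu^{p-1}(w-au)\,du=\frac{w^{1+p}a^{-p}}{1+p}.$$
Using $\Gamma(1+p)\le1$ and $a^p\le1-pw$, we obtain
$$\mathbb E|\xi|^p\ge\Gamma(1+p)\,\frac{1-w+w^{1+p}/(1+p)}{1-pw}.$$

Put $\beta=1-p(1-p)/e$, so that $1-\beta p=(1-p)(1+p^2/e)$. Young's inequality and $(1-\beta p)^{1/p}\le e^{-\beta}$ give
$$(1-\beta p)w-\frac{w^{1+p}}{1+p}\le\frac{p(1-\beta p)^{1+1/p}}{1+p}\le\frac{p(1-p)}e\cdot\frac{e^{p/e}}{1+p}\le1-\beta.$$
This says that the fraction in the preceding display is at least $\beta$. ∎

**Lemma 3.6.** For every integer $j\ge2$ and every matrix $T$,
$$b_p\|\hat{\mathcal A}(T)\|_p^p\le\hat U_j\big(2\|T\|_F^2+\|T\|_1^2/j\big)^{p/2}.$$

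*Proof.* Orthogonal changes of bases preserve the p-RIP constants. We may therefore regard $T$ as a square nonnegative diagonal block. Let $Y=j^{-1}T^{1/2}\Xi\Xi^TT^{1/2}$, where $\Xi$ has $j$ columns and independent standard normal entries. Then $\operatorname{rank}Y\le j$, $\mathbb EY=T$, and
$$\mathbb E\|Y\|_F^2=(1+1/j)\|T\|_F^2+\|T\|_1^2/j.$$

Each linear functional of $Y$ is a linear combination of independent $\chi_j^2$ variables. These have log-concave densities because $j\ge2$, and convolution preserves log-concavity. So each functional either vanishes or satisfies the hypothesis of Lemma 3.5.

Summing over the measurements gives
$$b_p\|\hat{\mathcal A}(T)\|_p^p\le\mathbb E\|\hat{\mathcal A}(Y)\|_p^p\le\hat U_j(\mathbb E\|Y\|_F^2)^{p/2}.\qquad∎$$

**Proof of Theorem 2.1.** By Lemma 3.1 it suffices to prove (14). Let $Z\in\mathcal C$. The case $\operatorname{rank}Z\le k$ is immediate, so assume $\operatorname{rank}Z>k$. After changing bases, $Z$ is diagonal with entries $z_i$. Put $\lambda=\lambda_q(t)/s^2<2/3$ and $\ell=\lceil15000\,\varepsilon^{-2}\rceil$. Then
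$$k\ge tr+5\ell,\qquad\frac{60}{\sqrt\ell}+\frac2\ell\le\frac\varepsilon2. \tag{17}$$

*Step 1: choosing where to split $Z$.* Start with $h=0$ and decrease $\tau$ from infinity. Whenever $\tau=z_{h+1}$, increase $h$ by one, treating equal singular values one at a time. With $\mu$ as in (16), the quantity $h+\mu$ increases continuously, apart from jumps of size $1-(1-\lambda)/2<1$. It starts at $0$ and exceeds $k$ when $h=\operatorname{rank}Z$. Hence we can stop at a pair $(h,\tau)$ with
$$k-\ell-1\le h+\mu\le k-\ell.$$
Rescale $Z$ so that $\tau=1$. Lemma 3.4 and (17) give
$$\lambda\|Z_h\|_F^2\ge\mu+4\ell-1\ge\mu+\tfrac72\ell. \tag{18}$$

*Step 2: reflection.* The matrix $\Theta=\frac{1-\lambda}2Z_h^c$ has diagonal entries in $[0,1/2]$ with sum $\mu$. Apply Lemma 3.3 on the diagonal block with indices $h+1,\dots,\min\{m_1,m_2\}$, and set
$$W_1=Z_h+Y,\qquad W_2=\lambda Z_h-Y.$$
Both matrices have rank at most $h+\mu+\ell\le k$. Moreover,
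$$W_1=(Z_h+\Theta)+(Y-\Theta),\qquad(1-\lambda)Z+W_2=(Z_h+\Theta)-(Y-\Theta).$$

Apply property 3 of Lemma 3.3 to each coordinate of $\hat{\mathcal A}$ and sum. Subadditivity of $\|\cdot\|_p^p$, the p-RIP and Jensen's inequality then give
$$\Big(1-\frac{60}{\sqrt\ell}\Big)\hat L_k\,\mathbb E\|W_1\|_F^p\le\|\hat{\mathcal A}(Z)\|_p^p+\hat U_k\big(\mathbb E\|W_2\|_F^2\big)^{p/2}. \tag{19}$$

*Step 3: estimating the two norms.* Let $V=\|Z_h\|_F^2+\mu-\ell$. By (18), $V\ge\mu+\ell$. Since $z_i\le1$ for $i>h$, (18) also gives
$$\|Z\|_F^2\le\|Z_h\|_F^2+\frac{2\mu}{1-\lambda}\le\|Z_h\|_F^2+6\mu\le4V. \tag{20}$$

By (18) and $\lambda<2/3$,
$$\lambda V-\big(\lambda^2\|Z_h\|_F^2+\mu+\tfrac\ell2\big)=(1-\lambda)\big(\lambda\|Z_h\|_F^2-\mu\big)-\big(\lambda+\tfrac12\big)\ell\ge0.$$
The matrices $Z_h$ and $Y$ occupy disjoint blocks, so property 2 of Lemma 3.3 yields
$$\mathbb E\|W_2\|_F^2\le(1+1/\ell)\lambda V. \tag{21}$$

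For $W_1$, apply $x^2\ge2x-1$ to the nonzero eigenvalues of $Y$:
$$\|Y\|_F^2\ge2\operatorname{tr}Y-\operatorname{rank}Y\ge\mu-\ell-2|\operatorname{tr}Y-\mu|.$$
Thus $\|W_1\|_F^2\ge V-2|\operatorname{tr}Y-\mu|$. Since $(1-x)_+^{p/2}\ge1-x$ for $x\ge0$, the variance bound in Lemma 3.3 gives
$$\mathbb E\|W_1\|_F^p\ge V^{p/2}\Big(1-\frac{2\sqrt{\mu/\ell}}{\mu+\ell}\Big)\ge\Big(1-\frac1\ell\Big)V^{p/2}. \tag{22}$$

*Step 4: combining the estimates.* By (6) and (12), $\hat U_k\lambda^{p/2}\le(1-3\varepsilon/4)\hat L_k$. Insert (21) and (22) in (19), and then use (17) and (20):
$$\|\hat{\mathcal A}(Z)\|_p^p\ge\Big(\frac{3\varepsilon}4-\frac{60}{\sqrt\ell}-\frac2\ell\Big)\hat L_kV^{p/2}\ge\frac\varepsilon4\hat L_kV^{p/2}\ge\frac{\varepsilon\hat L_k}8\|Z\|_F^p.$$
This is (14). ∎

**Proof of Theorem 2.2.** Let $u$ attain the maximum in (4), and put $n=\lceil ru^q\rceil-1$. Take $m_1,m_2\ge r+n$. Let $Z$ be diagonal, with $r$ entries equal to $u$, then $n$ entries equal to $1$, and zeros elsewhere.

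Since $k\le tr-1$, we have $r+n-k\ge r(u^q+1-t)>0$. All nonzero entries of $Z$ are at least $1$, so
$$\frac{\|Z_k^c\|_F^2}{\|Z\|_F^2}\ge\frac{r+n-k}{ru^2+n}\ge\lambda_q(t).$$
Let $\Pi$ be the orthogonal projection onto the hyperplane $Z^\perp$. If $\operatorname{rank}W\le k$, von Neumann's trace inequality gives $|\langle W,Z\rangle|\le\|W\|_F\|Z_k\|_F$. Therefore
$$\lambda_q(t)\|W\|_F^2\le\|\Pi W\|_F^2\le\|W\|_F^2.$$

Let $\mathcal G:\mathbb R^{m_1\times m_2}\to\mathbb R^M$ have independent standard Gaussian coefficients. By the uniform law of large numbers, $M^{-1}\|\mathcal G(W)\|_p^p\to\mathbb E|g|^p$ almost surely as $M\to\infty$, uniformly on the Frobenius unit sphere. So for large $M$, some realization of $\mathcal A=\mathcal G\circ\Pi$ has $U_k/L_k<\gamma$.

Since $\mathcal A(Z)=0$, the matrices $X=Z_r$ and $-Z_r^c$ have the same measurements. But $\|Z_r^c\|_q^q=n<ru^q=\|X\|_q^q$, so $X$ is not a minimizer. ∎

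**Proof of Theorem 2.3.** Let $Z\in\mathcal C$ and $x_i=z_{r+i}^q$. Consider the seminorm
$$N(x)=\Big[2\sum_{i>j}|x_i|^{2/q}+\frac1j\Big(\sum_{i>j}|x_i|^{1/q}\Big)^2\Big]^{q/2}.$$
On the indicator vector of $\{1,\dots,n\}$, it vanishes if $n\le j$. If $n>j$, put $w=1-j^2/n^2$. Its value is then
$$\Big(\frac{n^2-j^2}j\Big)^{q/2}=n\,j^{q/2-1}\big(w^q(1-w)^{1-q}\big)^{1/2}\le n\,j^{q/2-1}e^{-\mathcal H(q)/2}.$$

The nonincreasing sequence $x$ is a nonnegative combination of such indicator vectors. Hence
$$N(x)\le j^{q/2-1}e^{-\mathcal H(q)/2}\|Z_r^c\|_q^q.$$
Apply Lemma 3.6 with $T=Z_k^c$, and then use $Z\in\mathcal C$, (11) and (12):
$$\|\hat{\mathcal A}(Z_k^c)\|_p^p\le\frac{\hat U_j}{b_p}N(x)^{p/q}\le\frac{\hat U_j}{d_{p,q}\,s^p}\Big(\frac rj\Big)^{p(1/q-1/2)}\|Z_r\|_F^p\le\Big(1-\frac{3\varepsilon}4\Big)\hat L_k\|Z_r\|_F^p.$$
It follows that
$$\|\hat{\mathcal A}(Z)\|_p^p\ge\hat L_k\|Z_k\|_F^p-\|\hat{\mathcal A}(Z_k^c)\|_p^p\ge\frac{3\varepsilon}4\hat L_k\|Z_r\|_F^p.$$
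By (13), $\|Z\|_F\le2\|Z_r\|_F$ on $\mathcal C$. Thus (14) holds, and Lemma 3.1 gives the error bounds.

It remains to estimate $d_{p,q}$. For $p=1$ the claims follow from $b_1=1$. Let $q\le p<1$. Concavity of $\mathcal H$ gives $\mathcal H(q)/q\ge\mathcal H(p)/p$, and $\mathcal H(p)\ge(4\log2)\,p(1-p)$ by [20].

The function $\log\Gamma(1+p)$ vanishes at $0$ and $1$, and its second derivative is at most $\pi^2/6$. It is therefore at least $-\frac{\pi^2}{12}p(1-p)$. Also $-\log(1-x/e)\le x/(e-1/4)$ for $0\le x\le1/4$. Altogether,
$$\log d_{p,q}\ge\Big(2\log2-\frac{\pi^2}{12}-\frac1{e-1/4}\Big)p(1-p)>0.15\,p(1-p)>0.\qquad∎$$

## 4. Conclusion

For $0<p,q\le1$ and $t>1$, the optimal p-RIP threshold of order $\lceil tr\rceil$ for Schatten $q$-minimization tends to $\kappa_{p,q}(t)$ as $r\to\infty$. For large $r$, a perturbed operator whose ratio stays a fixed factor below this value gives stable and robust recovery, in both the Schatten quasi-norm and the Frobenius norm. The proof uses rotations of the singular vectors in an essential way, since the corresponding vector statement is false.

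For small orders, Theorem 2.3 improves the conditions (2) and (3) when $q\le p$ and $q<1$, but we do not claim that it is optimal. We have not determined the exact value of $\kappa^*(r,k)$ for fixed $r$ and $k$.
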